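# Minimax Rates for Sparse Factor Models of Large Volatility Matrices From Many Days of High-Frequency Data

Claude

*Autonomous unpublished manuscript*

The daily volatility matrices of many assets can be modeled as a constant matrix plus a low-rank part with sparse loadings. The loading space is the range of the between-day variance matrix of these matrices. Available error bounds for both objects are inherited from a single day, and they deteriorate as days are added. We construct estimators that gain from the number of days. Consider $p$ assets, $L$ days, $n$ noisy nonsynchronous prices per day, and a fixed number of loading vectors with $\sum_i|a_i|^\delta\le\pi(p)$, $0\le\delta<1$. We assume finite noise variance, nondegenerate bounded factors, moment bounds on the drift and volatility of the assets and factor portfolios, and growth restrictions on the sparsity and on $\log(pL)$. Under these conditions the minimax rate for both objects is

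$$\pi(p)^{1/2}\left[n^{-1/2}+n^{-1/4}\left\{\Big(\frac{\log p}{L}\Big)^{1/8}+\Big(\frac{\log p}{L}\Big)^{1/2}\right\}\right]^{1-\delta/2}.$$

The constant matrix need not be sparse. The estimators run in polynomial time and do not use $\delta$ or $\pi(p)$. The lower bound rests on a short-lived drift that conceals a change in the loadings.

KEY WORDS: Eigenanalysis; Matrix factor model; Microstructure noise; Minimax lower bound; One-step correction; Thresholding.

## 1. INTRODUCTION

Intraday prices carry much information about each day's integrated volatility matrix, but a dynamic model for these matrices needs dimension reduction when the number of assets is large. Tao, Wang, Yao, and Zou (2011), henceforth TWYZ, proposed the matrix factor model $\Sigma_x(\ell)=A\Sigma_f(\ell)A^T+\Sigma_0$ for days $\ell=1,\dots,L$. They recover the loadings $A$ from the eigenvectors of the between-day variance matrix $\bar{\mathcal S}_x$, defined in (4) below. Their main theorem bounds the spectral norm error of a plug-in estimator of $\bar{\mathcal S}_x$ by

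$$O_P\big(\pi(p)\,[e_n(p^2L)^{1/\beta}]^{1-\delta}\log^2L\big).\tag{1}$$

Here $\beta\ge4$ is a moment index, $e_n=n^{-1/6}$ with noise, and $e_n=n^{-1/3}$ without noise. Both $A$ and $\Sigma_0$ are assumed sparse.

Later work sharpened the daily estimators. Tao, Wang, and Chen (2013) obtained $e_n=n^{-1/4}$ under noise, and Shen, Yao, and Li (2020) used this in the same factor model. For one sparse volatility matrix, Tao, Wang, and Zhou (2013) found the minimax rate $\pi(p)(n^{-1/4}\sqrt{\log p})^{1-\delta}$. For its sparse leading eigenspace, Kim and Wang (2016) found the optimal rate, which is $n^{-(2-\delta)/8}$ up to sparsity and logarithmic factors. Fan and Kim (2018) and Shin, Kim, and Fan (2023) handled heavy tails. Kim and Fan (2019), Shin et al. (2021), Choi and Kim (2025), and Yuan et al. (2026) study pervasive factors or other dynamics, again starting from daily estimates. None of these results determines what many days contribute to the problem of TWYZ.

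This article answers that question. Put $\theta=(\log p)/L$ and divide each day into $b$ blocks. A realized covariance then has an error of order $b^{-1/2}$ caused by the price process, and this error need not average out over days. It also has an error of order $b^{3/2}/n$ caused by the noise. This second error does average out, to $\theta^{1/2}b^{3/2}/n$ uniformly over assets. For $\theta\le1$ the best choice of $b$ is therefore larger than the single-day choice $\sqrt n$, and it gives the entrywise accuracy $n^{-1/4}\theta^{1/8}+n^{-1/2}$.

We turn this calculation into three theorems, under the conditions of Section 3.

- Theorem 1 estimates $\bar{\mathcal S}_x$ in Frobenius norm with no eigenvalue condition. Under the assumptions of TWYZ with logarithmic $\pi(p)$, it improves (1) by a power of $n$ whenever (1) tends to zero.
- Theorem 2 adds a lower bound on the $r$th eigenvalue of $\bar{\mathcal S}_x$. When this bound and the moment bounds are fixed, it attains the rate in the abstract for both $\bar{\mathcal S}_x$ and the loading space.
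- Theorem 3 shows that this rate cannot be improved, provided the effective number of nonzero loadings is at most $p^\gamma$ for some $\gamma<1$.

The procedure uses several known ideas. The block statistic applies the correction of Zhou (1996) and Hayashi and Yoshida (2005) to local averages, as in Christensen, Kinnebrock, and Podolskij (2010). Clipping follows Catoni (2012) and the robust volatility estimators cited above. The exponent $1-\delta/2$, and the thresholding of a regression on a pilot estimate, come from sparse principal component analysis (Birnbaum et al. 2013; Cai, Ma, and Wu 2013). One-step correction of a quadratic functional is classical (Bickel and Ritov 1988). Our contributions are the use of two sampling scales to pool days in this model, and the matching lower bound.

Section 2 describes the estimators and Section 3 gives the theory. Section 4 compares rates and Section 5 concludes. The proofs are in the Appendix.

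## 2. METHODOLOGY

### 2.1 Price Model and Observed Data

The vector of log prices satisfies

$$dX(t)=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,L],\tag{2}$$

where $W$ is a Brownian motion and the coefficients are progressively measurable. They may depend on past prices in any way. Write $c_t=\sigma_t\sigma_t^T$. The factor model is

$$\Sigma_x(\ell)=\int_{\ell-1}^{\ell}c_t\,dt=A\Sigma_f(\ell)A^T+\Sigma_0,\tag{3}$$

where $A=(a_1,\dots,a_r)$ is nonrandom, $A^TA=I_r$, the matrices $\Sigma_f(\ell)$ are nonnegative definite, and $r$ is fixed and known. The targets are the projection $AA^T$ and

$$\bar{\mathcal S}_x=\frac1L\sum_{\ell=1}^LD_\ell^2,\qquad D_\ell=\Sigma_x(\ell)-\frac1L\sum_{\ell'=1}^L\Sigma_x(\ell').\tag{4}$$

Observation times are nonrandom, and every asset is observed in every cell $((j-1)/n,j/n]$. The sampling condition of TWYZ implies this, with $n$ a constant multiple of their average sample size. Let $t_{ij}$ be the last observation time of asset $i$ in cell $j$. We use the vectors

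$$Y_j=(X_1(t_{1j}),\dots,X_p(t_{pj}))^T+\varepsilon_j,\qquad j=1,\dots,nL,\tag{5}$$

where $\varepsilon_j$ is microstructure noise.

The tuning depends on a scale bound $K\ge1$ and a noise level $\eta\in[0,1]$, both specified in Section 3. The usual noisy and noiseless cases are $\eta=1$ and $\eta=0$. With $\theta=(\log p)/L$ and $\omega=\log(pL)$, set

$$m_0=\Big\lfloor\min\Big\{\frac n4,\sqrt{\frac n\eta}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac n4,\sqrt{\frac n\eta}\,\max(1,\theta^{-1/4})\Big\}\Big\rfloor,$$

$$\alpha_0=m_0^{-1/2}\Big(1+\frac{\log p}{\sqrt L}\Big),\qquad\alpha=\Big(\frac{1+\theta}{m}\Big)^{1/2}.$$

Thus

$$\alpha\asymp n^{-1/2}(1+\theta^{1/2})+(\eta/n)^{1/4}(\theta^{1/8}+\theta^{1/2}).\tag{6}$$

Let $e_i$ be the coordinate vectors, and let $\|\cdot\|_2$ and $\|\cdot\|_F$ be the spectral and Frobenius norms. For a scalar sequence $x=(x_\ell)$ and a matrix sequence $M=(M_\ell)$, define

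$$|x|_L^2=\frac1L\sum_\ell x_\ell^2,\qquad|x|_*=\max\Big\{|x|_L,\ \frac{\max_\ell|x_\ell|}{\omega}\Big\},\qquad\|M\|_L^2=\frac1L\sum_\ell\|M_\ell\|_F^2.$$

### 2.2 Block Statistics

Number the cells of each day from $1$ to $n$. Subsample $q\in\{1,2,3,4\}$ consists of the cells whose number is congruent to $q$ modulo 4. For an integer $5\le b\le n/4$, block $k$ consists of cells $\lfloor(k-1)n/b\rfloor+1,\dots,\lfloor kn/b\rfloor$. Each block has length at most $2/b$ and contains at least $n/(8b)$ cells of each subsample.

For a given subsample, let $\bar Y_{\ell k}$ be the average of its vectors $Y_j$ in block $k$ of day $\ell$. Put

$$U_{\ell k}=\bar Y_{\ell k}-\bar Y_{\ell,k-1},\qquad V_{\ell k}=\bar Y_{\ell,k+1}-\bar Y_{\ell,k-2},\qquad k=3,\dots,b-1.$$

The two returns involve different noise variables, and the second covers the whole time span of the first. These facts remove the biases due to noise and nonsynchronous trading.

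Let $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$. With $b=m_0$ and $\tau_0=Km_0^{-1/2}$, define $T_\ell(u,v)$ to be

$$\sum_k\psi_{\tau_0}\{(u^TU_{\ell k})(v^TV_{\ell k})\}$$

minus its average over $\ell$. It estimates $u^TD_\ell v$.

### 2.3 A One-Step Correction

Suppose $D_\ell$ has a pilot estimate $H_\ell B^T$, where $B$ and $H_\ell$ are $p\times r$, $B^TB=I_r$, and $\sum_\ell H_\ell=0$. Let $H_{\ell j}$ be column $j$ of $H_\ell$. With $b=m$ and $\tau=K\alpha/\theta$, we estimate $G=L^{-1}\sum_\ell D_\ell H_\ell$ by

$$\check G[i,j]=\frac1L\sum_{\ell,k}\psi_\tau\{(e_i^TU_{\ell k})(H_{\ell j}^TV_{\ell k})\},\qquad\widehat G[i,j]=\check G[i,j]\,1(|\check G[i,j]|>C_0K\alpha),$$

where $C_0$ is a constant. The corrected estimate of $\bar{\mathcal S}_x$ is

$$\widehat GB^T+B\widehat G^T-B\Big(\frac1L\sum_\ell H_\ell^TH_\ell\Big)B^T.\tag{7}$$

### 2.4 The Estimators

Step $q$ uses subsample $q$.

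1. For $i\le j$, set $D^\circ_\ell[i,j]=D^\circ_\ell[j,i]=T_\ell(e_i,e_j)\,1\{|T(e_i,e_j)|_*>C_0K\alpha_0\}$. Let $\tilde A$ consist of $r$ leading orthonormal eigenvectors of $L^{-1}\sum_\ell(D^\circ_\ell)^2$.
2. Apply Section 2.3 with $B=\tilde A$ and $H_\ell=D^\circ_\ell\tilde A$, and call the result $\widehat{\mathcal S}$. Set $\widehat A=\widehat G(\widehat G^T\widehat G)^{-1/2}$, or $\widehat A=\tilde A$ if the inverse does not exist.
3. Form the symmetric matrices $\widehat F_\ell$ with entries $T_\ell(\widehat a_j,\widehat a_k)$, $j\le k\le r$, where $\widehat a_j$ are the columns of $\widehat A$.
4. Apply Section 2.3 with $B=\widehat A$ and $H_\ell=\widehat A\widehat F_\ell$, and call the result $\widehat{\mathcal S}^*$.

## 3. ASYMPTOTIC THEORY

We let $n,p\to\infty$. The quantities $L\ge2$, $K$, and $\eta$ may vary with them. Write $\pi=\pi(p)$, and assume the following.

**(A1)** For some fixed $\delta\in[0,1)$ and some $\pi\ge2$, each column of $A$ satisfies $\sum_i|a_{ik}|^\delta\le\pi$, with $0^0=0$.

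**(A2)** The vectors $\varepsilon_j$ are independent of one another and of $X$. They have mean zero, and $\|\operatorname{Cov}(\varepsilon_j)\|_2\le\eta K$.

**(A3)** We have $\omega^4\le m_0$ and $\zeta:=\pi^2\omega(K\alpha_0)^{1-\delta}\to0$.

The coefficients of (2) are controlled through an event. Let $\mathcal U=\{e_1,\dots,e_p,a_1,\dots,a_r\}$, let $\circ$ denote the entrywise product, and put

$$h_t(u)=\sup_{g\in[0,1]^p}\big[(g\circ u)^Tc_t(g\circ u)+\{(g\circ u)^T\mu_t\}^2\big],$$

$$\Omega_K=\Big\{\max_\ell\|\Sigma_f(\ell)\|_2\le1,\quad\max_\ell\max_{u\in\mathcal U}\int_{\ell-1}^\ell h_t(u)^4\,dt\le K^4\Big\}.$$

*Remark 1.* The quantity $h_t(e_i)$ is the spot variance plus the squared drift of asset $i$. The event $\Omega_K$ bounds its daily fourth moment, and does the same for the factor portfolios and their subportfolios. The bound $1$ on $\Sigma_f(\ell)$ fixes the price unit. We assume no sparsity or spectral norm bound for $\Sigma_0$, no stationarity or mixing, and no noise moment beyond the second. For logarithmic $\pi$ and fixed $K$, Condition (A3) allows $\log(pL)$ to grow as a small power of $n$.

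Throughout, $C_0$ is fixed and exceeds a number depending only on $r$. In the upper bounds, $C$ denotes constants depending only on $r$ and $C_0$. Define

$$\rho=\pi^{1/2}(K\alpha)^{1-\delta/2},\qquad\rho_0=\pi(K\alpha_0)^{1-\delta/2}.$$

**Theorem 1.** Assume models (2), (3), and (5) and Conditions (A1)–(A3). For large $n$, on $\Omega_K$ and outside an event of probability at most $C/p$,

$$\|\widehat{\mathcal S}-\bar{\mathcal S}_x\|_F\le C(\rho+\rho_0^2).$$

**Theorem 2.** Assume the conditions of Theorem 1, and let $\lambda\in(0,1]$ satisfy $\zeta=o(\lambda^2)$. Let $\Omega_{K,\lambda}$ be the part of $\Omega_K$ on which the $r$th largest eigenvalue of $\bar{\mathcal S}_x$ is at least $\lambda$. For large $n$, on $\Omega_{K,\lambda}$ and outside an event of probability at most $C/p$,

$$\|\widehat A\widehat A^T-AA^T\|_F\le C\rho/\lambda,\qquad\|\widehat A\widehat F\widehat A^T-D\|_L\le C(\rho/\lambda+K\alpha_0),$$

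$$\|\widehat{\mathcal S}^*-\bar{\mathcal S}_x\|_F\le C(\rho+K^2\alpha_0^2).$$

*Remark 2.* Under (A3) we have $\alpha_0^2\le C\alpha$. Indeed, $m_0^{-1}\le Cn^{-1/2}\le C\alpha$. Also $m\le2m_0L^{1/4}$ and $\log^2p\le m_0^{1/2}$, so $\log^2p/(m_0L)\le m_0^{-1/2}/L\le C\alpha$. For fixed $K$ and $\lambda$, Theorem 2 therefore gives the rate $\rho$ for both targets. If $K$ and $\pi$ are bounded, Theorem 1 already gives the rate $\rho$ with no eigenvalue condition.

*Remark 3.* Theorem 1 applies under the assumptions of TWYZ. As in Wang and Zou (2010), we read their moment condition as a condition on spot variances, and take the noise to be independent across assets. Then $Eh_t(e_i)^\beta\le C$, and the inequalities of Jensen and Markov give

$$\max_{i,\ell}\Big\{\int_{\ell-1}^\ell h_t(e_i)^4dt\Big\}^{1/4}=O_P\{(pL)^{1/\beta}\}.$$

Moreover $h_t(a_k)\le\|a_k\|_1\sum_i|a_{ik}|h_t(e_i)$ and $\|a_k\|_1\le\pi$. After dividing prices by $(\log L\log n)^{1/2}$, we thus have $P(\Omega_K)\to1$ for $K=\pi^2(pL)^{1/\beta}\log n$.

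If $\pi$ is logarithmic and (1) tends to zero, then (A3) holds. Up to logarithms, the bound in Theorem 1 is at most $\{m_0^{-1/2}(pL)^{1/\beta}\}^{1-\delta/2}$. Compared with (1), $e_n$ becomes $n^{-1/4}$ with noise and $n^{-1/2}$ without noise, $p^2$ becomes $p$, and $1-\delta$ becomes $1-\delta/2$.

We now turn to optimality. Fix $K\ge8$ and $0<\lambda\le1/18$. Let $\mathcal P$ be the class of models (2), (3), and (5) that satisfy (A1), (A2), and $P(\Omega_{K,\lambda})\ge1-1/p$.

**Theorem 3.** Assume (A3), and suppose $\pi\alpha^{-\delta}\le p^\gamma$ for a fixed $\gamma<1$. There is a constant $c>0$ such that, for large $n$ and $p$,

$$\inf_{\tilde{\mathcal S}}\sup_{\mathcal P}P(\|\tilde{\mathcal S}-\bar{\mathcal S}_x\|_2\ge c\rho)\ge\frac12,\qquad\inf_{\tilde\Pi}\sup_{\mathcal P}P(\|\tilde\Pi-AA^T\|_2\ge c\rho)\ge\frac12,$$

where the infima are over all estimators. Hence $\pi^{1/2}\alpha^{1-\delta/2}$, with $\alpha$ as in (6), is the minimax rate in probability over $\mathcal P$ for both targets, in spectral and in Frobenius norm.

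*Remark 4.* The models used in the proof have continuous coefficients, deterministic volatility, $\Sigma_0=I_p$, synchronous sampling, and Gaussian noise. Each coordinate of their drift has bounded moments of all orders. They therefore satisfy Conditions (A1)–(A4) of TWYZ.

## 4. EXAMPLES

Take $\eta=1$ and fixed $K$. Formula (6) has three regimes:

$$\alpha\asymp\begin{cases}n^{-1/4}(\log p/L)^{1/2},&L\le\log p,\\ n^{-1/4}(\log p/L)^{1/8},&\log p\le L\le n^2\log p,\\ n^{-1/2},&L\ge n^2\log p.\end{cases}$$

In each regime $\alpha=o(n^{-1/4}\sqrt{\log p})$ as $L\to\infty$. The minimax rate is then of smaller order than both single-day optimal rates cited in Section 1.

The table gives the exponent $x$ in the rate $n^{-x}$, for bounded $\pi$ and polynomial $p$. Logarithms are ignored, and the factor $(p^2L)^{1/\beta}$ in (1) is dropped.

| Result | $\delta=0$ | $\delta=1/2$ |
|---|---|---|
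| TWYZ | 1/6 | 1/12 |
| Plug-in bound from optimal daily matrix estimates | 1/4 | 1/8 |
| Optimal single-day eigenspace rate | 1/4 | 3/16 |
| Theorems 1 and 2, $L=n$ | 3/8 | 9/32 |
| Theorems 1 and 2, $L=n^2$ | 1/2 | 3/8 |

## 5. CONCLUSIONS

Under the conditions of Theorem 3, we have determined the minimax rate for the between-day variance matrix and the loading space, jointly in $n$, $p$, $L$, the sparsity, and the noise level. When $L$ is large relative to $\log p$, our estimators reach it by sampling more finely than is optimal for one day. Drift limits the resulting gain.

Several questions remain. For $L\ge\log p$ the lower bound uses a path-dependent drift, so it does not settle the rate for driftless prices. The tuning requires $r$, $K$, and $\eta$, and we have not studied data-driven choices or finite-sample performance. Jumps and the autoregressive stage of TWYZ are also not treated here.

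## APPENDIX: PROOFS OF THEOREMS

We take $n$ and $p$ large, so that $\zeta\le1$ and $\log p\ge1$. Then $\alpha\le\alpha_0$, $\rho\le\rho_0\le\zeta$, and $\omega K\alpha_0\le\zeta$. We first prove five lemmas. The first two are standard tools, and the second uses the method of mixtures (de la Peña, Klass, and Lai 2004).

**Lemma A.1.** Let $y_1,\dots,y_N\ge0$ be adapted to a filtration, with $P(y_j>y\mid\mathcal F_{j-1})\le e^{-y}$ for all $y\ge0$. For $q\in\{2,4\}$ and $x>0$,

$$P\Big\{\sum_jy_j^q>C(N+x^q)\Big\}\le e^{-x}.$$

*Proof.* Put $z_k=\log(eN/k)+1+x/k$. The $k$th largest $y_j$ exceeds $z_k$ with probability at most $\binom Nke^{-kz_k}\le e^{-k-x}$. Sum over $k$, and use $\sum_kz_k^q\le C(N+x^q)$. ∎

**Lemma A.2.** Let $Z_1,\dots,Z_N$ be stochastic integrals with respect to $W$ over successive disjoint intervals. Let $Z_j^*$ be the maximum absolute value of the running integral, and $\langle Z_j\rangle$ its total quadratic variation. Fix $v>0$.

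(a) There are $y_j$ as in Lemma A.1 such that $Z_j^{*2}\le(v+\langle Z_j\rangle)\{\log(1+\langle Z_j\rangle/v)+2y_j\}$.

(b) For $x>0$, $P\{\max_j\langle Z_j\rangle\le v,\ \sum_jZ_j^2>4v(N+x)\}\le e^{-x}$.

*Proof.* Integrate $\exp\{sZ_j(t)-s^2\langle Z_j\rangle_t/2\}$ over $s\sim N(0,1/v)$. The result is the nonnegative supermartingale

$$\mathcal M_j(t)=(1+\langle Z_j\rangle_t/v)^{-1/2}\exp\Big\{\frac{Z_j(t)^2}{2(v+\langle Z_j\rangle_t)}\Big\},$$

which starts at 1. The maximal inequality gives (a) with $y_j=\log\sup_t\mathcal M_j(t)$. The product of the terminal values has mean at most 1, and it exceeds $e^x$ on the event in (b). Markov's inequality gives (b). ∎

Let $U^x_{\ell k}$ and $V^x_{\ell k}$ be the returns of Section 2.2 computed without noise, and put

$$E_\ell=\sum_kU^x_{\ell k}(V^x_{\ell k})^T-\Sigma_x(\ell).$$

**Lemma A.3.** On $\Omega_K$, outside an event of probability $C/p$, the following hold for every subsample, $b\in\{m_0,m\}$, and $u,v\in\mathcal U$:

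$$\max_\ell\sum_k\{(u^TU^x_{\ell k})^4+(u^TV^x_{\ell k})^4\}\le CK^2/b,\tag{A.1}$$

$$|u^TEv|_L\le CK\{(1+\theta)/b\}^{1/2},\qquad\max_\ell|u^TE_\ell v|\le CK(\omega/b)^{1/2}.\tag{A.2}$$

*Proof.* Only the bound on $h_t$ is used, so by scaling we may take $K=1$. Fix a day and suppress $\ell$.

*Weights.* Let coordinate $i$ of $\phi_k(t)$ be the fraction of the selected times of asset $i$ in block $k$ that are at least $t$. Then

$$U_k^x=\int g_k\circ dX,\qquad V_k^x=\int g_k'\circ dX,\qquad g_k=\phi_k-\phi_{k-1},\quad g_k'=\phi_{k+1}-\phi_{k-2}.$$

Both weights take values in $[0,1]^p$ and vanish outside the window $\mathcal W_k$ formed by blocks $k-2,\dots,k+1$. The weight $g_k$ is supported on blocks $k-1$ and $k$, where every coordinate of $g_k'$ equals 1. The sum $\bar g=\sum_kg_k=\phi_{b-1}-\phi_2$ lies in $[0,1]^p$. All its coordinates equal 1 outside a part $\mathcal E$ of the day of length at most $8/b$.

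Each window has length at most $8/b$, and each time lies in at most four windows. For $I_k(u)=\int_{\mathcal W_k}h_t(u)dt$, Hölder's inequality therefore gives, on $\Omega_K$,

$$\sum_k\{bI_k(u)\}^4\le Cb,\qquad\sum_kI_k(u)^2\le C/b.\tag{A.3}$$

*Fourth powers.* Write $u^TU_k^x=M_k+d_k$ and $v^TV_k^x=M_k'+d_k'$, where $M_k,M_k'$ are the Brownian integrals and $d_k,d_k'$ the drift integrals. We have $\langle M_k\rangle\le I_k(u)$ and $d_k^2\le8I_k(u)/b$. Hence $\sum_kd_k^4\le Cb^{-3}$.

Within a residue class of $k$ modulo 4 the windows are disjoint. Apply Lemma A.2(a) to each class, with parameter $1/b$. Writing $z_k=1+bI_k(u)$, we obtain

$$b^2M_k^{*4}\le z_k^2(\log z_k+2y_k)^2\le C(z_k^4+y_k^4).$$

Now use (A.3), Lemma A.1 with $x=2\omega$, and $\omega^4\le b$. This gives $\sum_kM_k^{*4}\le C/b$ for all days and all $u\in\mathcal U$, outside an event of probability $C/p$. The same bounds hold for $M_k'$ and $d_k'$, and (A.1) follows.

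*The error.* By Itô's formula, $\sum_kM_kM_k'=N_\ell+\sum_k\langle M_k,M_k'\rangle$, where

$$N_\ell=\sum_k\int(M_k\,dM_k'+M_k'\,dM_k).$$

The properties of the weights give $\sum_k\langle M_k,M_k'\rangle=\int(\bar g\circ u)^Tc_tv\,dt$. This differs from $u^T\Sigma_x(\ell)v$ by at most

$$\int_{\mathcal E}\{h_t(u)h_t(v)\}^{1/2}dt\le(8/b)^{3/4}.$$

By Hölder's inequality, the products containing $d_k$ or $d_k'$ sum to at most $Cb^{1/2}b^{-3/4}b^{-1/4}$ in absolute value. Therefore $|u^TE_\ell v-N_\ell|\le Cb^{-1/2}$.

At most eight integrands of $N_\ell$ are active at any time. By the Cauchy–Schwarz inequality and (A.3),

$$\langle N_\ell\rangle\le8\sum_k\{M_k^{*2}I_k(v)+M_k'^{*2}I_k(u)\}\le C/b.$$

Apply Lemma A.2(b) to $N_1,\dots,N_L$ with $x=3\log p$, and to each single $N_\ell$ with $x=3\omega$. A union bound gives (A.2). ∎

Let $\Omega_1$ be the event that all the bounds (A.1)–(A.2) hold and $\max_\ell\|D_\ell\|_2\le1$. It is determined by the path of $X$, and $P(\Omega_K\setminus\Omega_1)\le C/p$.

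Call a sequence of vectors $(u_\ell)$ *admissible* if

$$u_\ell=\sum_{u\in\mathcal U}\gamma_{\ell u}u\qquad\text{with}\qquad\sum_{u\in\mathcal U}\max_\ell|\gamma_{\ell u}|\le6r^2.$$

A single vector is admissible if the constant sequence is. By the triangle inequality, (A.1) and (A.2) extend on $\Omega_1$ to all admissible sequences, with a larger $C$. This extension is pathwise, so the sequences may depend on $X$.

For a given subsample, let $\mathcal G$ be generated by $X$ and by the noise in the earlier subsamples.

**Lemma A.4.** The following hold on $\Omega_1$, with constants depending only on $r$.

(a) If $u,v$ are admissible and $\mathcal G$-measurable, then $|T(u,v)-u^TDv|_*\le CK\alpha_0$ with conditional probability at least $1-Cp^{-3}$.

(b) If the column sequences of $(H_\ell)$ are admissible and $\mathcal G$-measurable, then $\max_{i,j}|\check G[i,j]-G[i,j]|\le CK\alpha$ with conditional probability at least $1-C/p$.

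*Proof.* We condition on $\mathcal G$ throughout. For admissible sequences put $\xi_{\ell k}=(u_\ell^TU_{\ell k})(v_\ell^TV_{\ell k})$. The noise terms in the two factors are independent and centered, with variances at most $C\eta Kb/n$. By (A.1),

$$\sum_kE\xi_{\ell k}=u_\ell^T\{\Sigma_x(\ell)+E_\ell\}v_\ell,\qquad\sum_kE\xi_{\ell k}^2\le CK^2\Big(\frac1b+\frac{\eta^2b^3}{n^2}\Big).\tag{A.4}$$

The variables $\xi_{\ell k}$ with $k$ in one residue class modulo 4 are independent. Also $|E\psi_\tau(\xi)-E\xi|\le E\xi^2/\tau$. Consider any collection of them with $\sum E\xi^2\le Q$. Bernstein's inequality in each class gives

$$P\Big\{\Big|\sum\psi_\tau(\xi)-\sum E\xi\Big|>C(Q/\tau+\tau x)\Big\}\le8e^{-x},\qquad x>0.\tag{A.5}$$

(a) For $b=m_0$, the second sum in (A.4) is at most $CK^2/m_0$. By (A.5), the clipped sum on day $\ell$ differs from $\sum_kE\xi_{\ell k}$ by at most $CKm_0^{-1/2}(1+y_\ell)$, where the $y_\ell\ge0$ are independent and $P(y_\ell>y)\le e^{-y}$.

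By Lemma A.1 and a union bound, $|y|_L\le C(1+L^{-1/2}\log p)$ and $\max_\ell y_\ell\le3\omega$, with probability at least $1-2p^{-3}$. Add (A.2). Centering over days at most doubles $|\cdot|_*$, which proves (a).

(b) For $b=m$, the second sum in (A.4) is at most $CK^2(1+1/\theta)/m=CK^2\alpha^2/\theta$. Apply (A.5) to all days together, with $Q=CLK^2\alpha^2/\theta$, $\tau=K\alpha/\theta$, and $x=2\log p=2L\theta$. Outside an event of probability $C/p$, every $\check G[i,j]$ is within $CK\alpha$ of

$$\frac1L\sum_\ell e_i^T\{\Sigma_x(\ell)+E_\ell\}H_{\ell j}=G[i,j]+\frac1L\sum_\ell e_i^TE_\ell H_{\ell j}.$$

The equality uses $\sum_\ell H_\ell=0$. The last term is at most $CK\alpha$ in absolute value by (A.2). ∎

We need two elementary facts about thresholding. First, in any normed space, $\|\hat x-x\|\le\varpi/2$ implies

$$\|\hat x\,1(\|\hat x\|>\varpi)-x\|\le\tfrac32\min(\varpi,\|x\|).\tag{A.6}$$

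Indeed, $\|x\|>\varpi/2$ if $\hat x$ is kept, and $\|x\|\le3\varpi/2$ if it is not. Second, the row norms $w_i=\|A^Te_i\|_2$ satisfy $\sum_iw_i^\delta\le r\pi$ by (A1). Hence, for $q=1,2$,

$$\sum_i\min(\varpi,w_i)^q\le r\pi\varpi^{q-\delta},\qquad\sum_{i,j}\min(\varpi,w_iw_j)^q\le r^2\pi^2\varpi^{q-\delta}.\tag{A.7}$$

**Lemma A.5.** Under the conditions of Lemma A.4(b), and on the event given there,

$$\|\widehat G-G\|_F\le C\rho,\qquad\sum_{i,j}|\widehat G[i,j]-G[i,j]|\le C\zeta.$$

Moreover, the matrix (7) is within $C\rho+\|D-HB^T\|_L^2$ of $\bar{\mathcal S}_x$ in Frobenius norm.

*Proof.* Since $D_\ell=AA^TD_\ell$ and $\|D_\ell\|_2\le1$, we have $|G[i,j]|\le Cw_i$. Take $C_0$ at least twice the constants in Lemma A.4. The first two bounds then follow from (A.6) and (A.7). The last follows from the identity

$$\bar{\mathcal S}_x=GB^T+BG^T-B\Big(\frac1L\sum_\ell H_\ell^TH_\ell\Big)B^T+\frac1L\sum_\ell(D_\ell-H_\ell B^T)^T(D_\ell-H_\ell B^T).\qquad∎$$

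### Proof of Theorem 1

We work on $\Omega_1$, where $|D_\ell[i,j]|\le w_iw_j$. Apply Lemma A.4(a) to all pairs $(e_i,e_j)$, and then (A.6) with the norm $|\cdot|_*$. Outside an event of probability $C/p$,

$$|D^\circ[i,j]-D[i,j]|_*\le C\min(K\alpha_0,w_iw_j)\qquad\text{for all }i,j.$$

By (A.7),

$$\|D^\circ-D\|_L\le C\rho_0,\qquad\sum_{i,j}\max_\ell|D^\circ_\ell[i,j]-D_\ell[i,j]|\le C\zeta.\tag{A.8}$$

The matrix $\tilde A$ minimizes $\|D^\circ(I-BB^T)\|_L$ over $p\times r$ matrices $B$ with orthonormal columns, and $D_\ell(I-AA^T)=0$. Thus $\|D^\circ(I-\tilde A\tilde A^T)\|_L\le\|D^\circ-D\|_L$. For $H_\ell=D^\circ_\ell\tilde A$ it follows that

$$\|D-H\tilde A^T\|_L\le2\|D^\circ-D\|_L\le C\rho_0.\tag{A.9}$$

The $H_\ell$ sum to zero and depend only on subsample 1. Their columns are

$$H_{\ell j}=A(A^TD_\ell\tilde a_j)+(D^\circ_\ell-D_\ell)\tilde a_j.$$

In the first term, each $a_k$ has a coefficient of absolute value at most 1. Expand the second term in the $e_i$ and use (A.8). The total coefficient bound is $r+C\zeta\le6r^2$, so the columns are admissible. Lemma A.5 for subsample 2, together with (A.9), proves the theorem. ∎

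### Proof of Theorem 2

We continue on the event of the preceding proof, with $G$ and $\widehat G$ from Step 2. By (A.9),

$$\|G\tilde A^T-\bar{\mathcal S}_x\|_2=\Big\|\frac1L\sum_\ell D_\ell(H_\ell\tilde A^T-D_\ell)\Big\|_2\le C\rho_0.$$

By Weyl's inequality and Lemma A.5, the smallest singular value of $\widehat G$ is at least $\lambda-C\rho_0-C\rho\ge\lambda/2$. Since $G=AA^TG$, we can write

$$\widehat A=AO+\Delta,\qquad\Delta=(\widehat G-G)(\widehat G^T\widehat G)^{-1/2},$$

for an $r\times r$ matrix $O$. Lemma A.5 gives $\|\Delta\|_F\le C\rho/\lambda$ and $\sum_{i,j}|\Delta[i,j]|\le C\zeta/\lambda\le1$. The first assertion follows, because

$$\|\widehat A\widehat A^T-AA^T\|_F=\sqrt2\,\|(I-AA^T)\widehat A\|_F\le\sqrt2\,\|\Delta\|_F.$$

We also have $\|O\|_2\le2$. Each $\widehat a_j$ is therefore admissible, with coefficient bound $2\sqrt r+1\le3r$. By Lemma A.4(a) for subsample 3, every entry of $\widehat F-\widehat A^TD\widehat A$ has $|\cdot|_*$ norm at most $CK\alpha_0$. Moreover,

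$$\|\widehat A\widehat A^TD_\ell\widehat A\widehat A^T-D_\ell\|_F\le2\|\widehat A\widehat A^T-AA^T\|_F.$$

These two bounds give the second assertion.

Finally, the entries of $\widehat F_\ell$ are at most $1+C\omega K\alpha_0\le2$ in absolute value. The columns of $\widehat A\widehat F_\ell$ thus have coefficient bound $2r\cdot3r=6r^2$, and they sum to zero over $\ell$. Lemma A.5 for subsample 4 yields

$$\|\widehat{\mathcal S}^*-\bar{\mathcal S}_x\|_F\le C(\rho+\rho^2/\lambda^2+K^2\alpha_0^2).$$

Since $\rho\le\zeta\le\lambda^2$, this is the third assertion. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 2 and Remark 2. For the lower bound, take $t_{ij}=j/n$ and $\varepsilon_j\sim N(0,\eta I_p)$. Let $\kappa\in(0,1)$ be a small constant. The constants $C$ below do not depend on $\kappa$.

*Step 1: Loadings.* Let $s=\lfloor(\pi-1)\alpha^{-\delta}\rfloor$. Then $s\ge\pi\alpha^{-\delta}/4$, $s\le p^\gamma$, and $s\alpha\le\zeta\le1$. Among the coordinates $r+1,\dots,p$, choose $s$ disjoint groups of size $q=\lfloor(p-r)/s\rfloor$. Consider the vectors $z$ that equal $\kappa\alpha$ at one coordinate of each group and vanish elsewhere.

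At most $2^sq^{s/2}$ of these vectors differ from a given one in fewer than $s/2$ groups. Greedy selection therefore gives a set $\mathcal Z$ and a constant $c_1>0$, free of $\kappa$, such that

$$\log|\mathcal Z|\ge s\log(\sqrt q/2)\ge c_1s\log p,\qquad\|z-z'\|_2^2\ge\kappa^2s\alpha^2\quad(z\ne z').$$

Put $a=(1-\|z\|_2^2)^{1/2}e_1+z$, $A_z=(a,e_2,\dots,e_r)$, and $d=a-e_1$. Condition (A1) holds because $1+s\alpha^\delta\le\pi$. Since $|d_1|\le\|z\|_2^2\le\kappa\alpha$,

$$\|d\|_2^2\le2\kappa^2s\alpha^2,\qquad\max_{u\in\mathcal U}\sum_i|u_id_i|\le2\kappa\alpha.\tag{A.10}$$

For $z\ne z'$ we have $0\le a^Ta'=1-\|z-z'\|_2^2/2$. Hence

$$\|A_zA_z^T-A_{z'}A_{z'}^T\|_2^2=1-(a^Ta')^2\ge\kappa^2\pi\alpha^{2-\delta}/8.\tag{A.11}$$

*Step 2: Prices.* Divide each day into $J$ equal periods. Take $J=n$ if $\theta\le1$ and $m=\lfloor n/4\rfloor$, and $J=m$ otherwise. For $t$ in a period $[t_0,t_1]$, write $y=J(t-t_0)$.

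Let $\varphi$ be the symmetric triangular density on $[1/3,2/3]$, so that $\varphi\le6$, and let $\Phi$ be its distribution function. Let $f$ equal $1$ on odd days and $1/2$ on even days. Take independent standard Brownian motions $B$ in $\mathbb R^p$ and $Z^1,\dots,Z^r$ in $\mathbb R$, and define

$$M^k_t=\int_0^t\{f\varphi(y)\}^{1/2}dZ^k,\qquad X^0=B+\sum_{k=1}^re_kM^k,\qquad X^z=X^0+R\,d.$$

If $\theta>1$, the scalar process $R$ is $M^1$. If $\theta\le1$, we define it within each period by

$$R_t=\chi(y)Q_t,\qquad Q_t=M^1_t-M^1_{t_0}-3f\Phi(y)\Delta,\qquad\Delta=B_1\{t_0+1/(3J)\}-B_1(t_0).$$

Here $\chi$ is a fixed $C^1$ function equal to 1 on $[0,2/3]$, with $\chi(1)=\chi'(1)=0$.

In this second case $R$ is adapted, because $\Phi$ vanishes on $[0,1/3]$. It is zero at the ends of each period. It satisfies $dR=dM^1+\nu_t\,dt$, with the continuous drift

$$\nu_t=-3fJ\varphi(y)\Delta+J\chi'(y)Q_t.$$

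Its key property is that, for $t'\ge t_1$,

$$\operatorname{Cov}\{Q_t,X_1^0(t')\}=f\Phi(y)/J-3f\Phi(y)/(3J)=0.\tag{A.12}$$

This covariance also vanishes for $t'\le t_0$, by independence of increments.

*Step 3: Membership in $\mathcal P$.* In both cases $X^z$ has the continuous spot covariance $c_t=I_p+f\varphi(y)A_zA_z^T$, with $\|c_t\|_2\le7$. By Lévy's characterization it has the form (2), with $\sigma_t=c_t^{1/2}$. Model (3) holds with $\Sigma_f=fI_r$ and $\Sigma_0=I_p$. Thus $\bar{\mathcal S}_x=v_LA_zA_z^T$, where $v_L\ge1/18$ is the variance of $f$ over the $L$ days.

If $\theta>1$ there is no drift, and $\Omega_{K,\lambda}$ holds surely. Suppose $\theta\le1$. Then $\alpha^2J\le C$. In each period $\nu_t^2\le CJ\xi$, where

$$\xi=\tfrac12\{3J\Delta^2+J(M^1_{t_1}-M^1_{t_0})^2/f\}.$$

These variables are standard exponential and independent across periods. By (A.10), $h_t(u)\le7+C\kappa^2\xi$ for all $u\in\mathcal U$.

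Since $J\ge\omega^4$, Lemma A.1 with $x=\omega$ shows that all daily averages of $\xi^4$ are at most $C$, with probability at least $1-1/p$. For small $\kappa$, Minkowski's inequality then gives $\int_{\ell-1}^\ell h_t(u)^4dt\le8^4$. Every model is therefore in $\mathcal P$.

*Step 4: Divergences.* Let $\mathrm{KL}_z$ be the Kullback–Leibler divergence of the data law under $X^z$ from that under $X^0$. Both laws are centered Gaussian. Suppose their covariance matrices $\Gamma_z$ and $\Gamma_0$ both dominate a positive definite matrix $\Lambda$, and put $\Gamma=\Gamma_z-\Gamma_0$. Adding the reverse divergence gives

$$\mathrm{KL}_z\le\tfrac12\operatorname{tr}(\Gamma\Gamma_0^{-1}\Gamma\Gamma_z^{-1})\le\tfrac12\|\Lambda^{-1/2}\Gamma\Lambda^{-1/2}\|_F^2.\tag{A.13}$$

We show that $\mathrm{KL}_z\le C\kappa^2s\log p$ in each of three cases.

(i) *$\theta\le1$ and $m=\lfloor n/4\rfloor$.* Here $J=n$, so $R$ vanishes at every observation time and $\mathrm{KL}_z=0$.

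(ii) *$\theta\le1$ and $m<\lfloor n/4\rfloor$.* Here $J=m$, $\eta>0$, and $\eta^2m^4\ge n^2/(16\theta)$. The $p\times p$ block of $\Gamma$ for observation times $t,t'$ is

$$\operatorname{Cov}\{X_1^0(t),R_{t'}\}e_1d^T+\operatorname{Cov}\{R_t,X_1^0(t')\}de_1^T+\operatorname{Cov}(R_t,R_{t'})dd^T.$$

By (A.12) and the independence of $R$ across periods, this block is zero unless $t$ and $t'$ lie inside the same period. There are at most $Lm(2n/m)^2$ such pairs. For each of them the three covariances are at most $C/m$ in absolute value. Taking $\Lambda=\eta I$ in (A.13), and using (A.10) and $\alpha^2\le2/m$, we obtain

$$\mathrm{KL}_z\le\frac{C\|d\|_2^2Ln^2}{\eta^2m^3}\le\frac{C\kappa^2sLn^2}{\eta^2m^4}\le C\kappa^2s\log p.$$

(iii) *$\theta>1$.* Here $m=m_0$ and $\alpha^2\le2\theta/m_0$. We use the spectral calculation of Gloter and Jacod (2001). Pass to the increments $Y_j-Y_{j-1}$, with $Y_0=0$, and let $N=nL$. Both covariance matrices dominate $\Lambda=\Lambda_1\otimes I_p$, where $\Lambda_1=n^{-1}I_N+\eta\mathcal T$ and $\mathcal T$ is the covariance matrix of differenced unit noise. The eigenvalues of $\mathcal T$ are

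$$4\sin^2\Big\{\frac{(2k-1)\arccos(-1)}{4N+2}\Big\}\ge\frac{4k^2}{9N^2},\qquad k=1,\dots,N.$$

Also $\Gamma=\operatorname{diag}(\gamma_j)\otimes(aa^T-e_1e_1^T)$, with $0\le\gamma_j\le6/n$. By (A.13) and (A.10),

$$\mathrm{KL}_z\le C\|d\|_2^2\sum_{k=1}^N\Big(1+\frac{4n\eta k^2}{9N^2}\Big)^{-2}\le C\|d\|_2^2\,L\min\big(n,\sqrt{n/\eta}\big)\le C\kappa^2s\log p.$$

*Step 5: Conclusion.* By Fano's inequality (Tsybakov 2009, chap. 2), any rule for identifying $z\in\mathcal Z$ has maximal error probability at least

$$1-\frac{\max_z\mathrm{KL}_z+\log2}{\log|\mathcal Z|}.$$

For small $\kappa$ and large $p$ this is at least $1/2$. By (A.11) and $v_L\ge1/18$, the values of each target at distinct $z$ are separated in spectral norm by at least $2c\rho$, for a constant $c>0$. An estimator with error below $c\rho$ would therefore identify $z$. This proves both lower bounds. ∎
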